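\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cnf}{\textsc{cnf}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sel}{\mathtt{sel}}
\newcommand{\dig}{\mathtt{dig}}
\newcommand{\blk}{\mathtt{blk}}
\newcommand{\hit}{\mathtt{hit}}

\title{Tight bounds for reifying nested failed literal rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bailleux showed that unit resolution, and with it the failed literal rule, can be
simulated by unit resolution on a satisfiable formula of polynomial size. We
determine the cost of such a simulation when the rule is nested to a fixed depth
$d\ge1$. For a formula with $n$ variables and $L$ literal occurrences, size
$O(n^dL)$ is enough. Our main result is that this is optimal in the worst case, up
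to a constant factor, for every fixed $\varepsilon>0$ and all
$n\le L\le n^{2-\varepsilon}$. The lower bound is unconditional, allows arbitrary
auxiliary variables, and holds even if only inconsistency has to be reported. In
particular, the worst-case cost for formulae of size $N$ is $\Theta(N^{d+1})$. More
generally, for fixed depths $d>d'$ such that $d'+1$ divides $d+1$, the worst-case
size of an encoding on which depth $d'$ finds all the refutations of depth $d$ is
$\Theta(N^{(d+1)/(d'+1)})$.
\end{abstract}

\section{Introduction}

\subsection{Unit resolution}

A clause is a non-empty disjunction of literals on distinct variables. The
\emph{size} of a \cnf{} formula is its number of literal occurrences. A set of
literals is \emph{contradictory} if it contains two opposite literals, and is a
\emph{partial assignment} otherwise.

Given a formula $\sigma$, call a set $\beta$ of literals \emph{$0$-closed} if it
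contains each literal $l$ of each clause as soon as it contains the opposites of all
the other literals of that clause. Let $R_0(\alpha)$ be the smallest $0$-closed set
containing $\alpha$. Unit resolution, or unit propagation, produces the empty clause
from $\sigma\wedge\alpha$ exactly when $R_0(\alpha)$ is contradictory. Otherwise
$R_0(\alpha)$ is the set of literals that it fixes.

\subsection{Nested failed literal rules}

A literal \emph{fails} if assuming it leads unit propagation to a contradiction. Its
opposite can then be fixed. No literal fails in the formula
\begin{equation}\label{eq:example}
(a\vee b\vee c)\wedge(a\vee b\vee\overline c)\wedge
(a\vee\overline b\vee c)\wedge(a\vee\overline b\vee\overline c).
\end{equation}
Under the assumption $\overline a$, however, the literal $b$ fails, and propagating
$\overline b$ gives a contradiction. So two nested uses of the rule fix $a$.

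For $d\ge1$, call $\beta$ \emph{$d$-closed} if it is $0$-closed and contains
$\overline l$ whenever $R_{d-1}(\beta\cup\{l\})$ is contradictory. Let $R_d(\alpha)$
be the smallest $d$-closed set containing $\alpha$. By induction on $d$, the
$d$-closed sets are stable under intersection, so $R_d$ is well defined and monotone.
Also by induction, every model of $\sigma\wedge\alpha$ satisfies $R_d(\alpha)$.

We say that \emph{depth $d$ refutes} $\sigma\wedge\alpha$ if $R_d(\alpha)$ is
contradictory, and we write $R_d^\sigma$ when the formula has to be named. Depth $1$
is the failed literal rule, applied to all literals until nothing changes. Depth $d$
is Kullmann's reduction $\mathrm r_{d+1}$ (see \cite{GK}).

\subsection{Contribution}

A \emph{reified counterpart of depth $d$} of $\sigma$ is a \cnf{} formula $\psi$ whose
new variables include a variable $s$ and one variable $[l]$ for each literal $l$ over
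the variables of $\sigma$. For every partial assignment $\alpha$ of these variables,
$\psi\wedge\alpha$ must be satisfiable. Unit propagation on it must fix $[l]$ to
\texttt{true} exactly when $l\in R_d^\sigma(\alpha)$, and $s$ to \texttt{true} exactly
when this set is contradictory.

Our lower bound applies to a weaker notion. A \emph{$d$-detector} for $\sigma$ is any
\cnf{} formula $\chi$ with a signal. The signal is either that $R_0^\chi(\alpha)$ is
contradictory, or that it contains a designated variable of $\chi$. For every partial
assignment $\alpha$ of the variables of $\sigma$, the signal must be raised if depth
$d$ refutes $\sigma\wedge\alpha$, and must not be raised if $\sigma\wedge\alpha$ is
satisfiable. Every reified counterpart of depth $d$ is a $d$-detector.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(a)] For every $d\ge0$, every \cnf{} formula with $n$ variables and size $L$ has
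a reified counterpart of depth $d$ of size $O((2n)^dL)$. The implied constant is
absolute.
\item[(b)] For every $0<\varepsilon\le1$ there is a constant $C$ with the following
property. For all positive integers $d,n,L$ with $n\le L\le n^{2-\varepsilon}$, there
is a $3$-\cnf{} formula with at most $n$ variables and size at most $L$, all of whose
$d$-detectors have size at least $n^dL/(2d)^{Cd}$.
\end{enumerate}
Thus, for fixed $d\ge1$ and $\varepsilon$, the worst-case cost of reification in this
range is $\Theta(n^dL)$.
\end{theorem}

The simulating formula may itself be given some depth. An \emph{encoding} of $\sigma$
is a \cnf{} formula whose models, restricted to the variables of $\sigma$, are the
models of $\sigma$. An encoding $\varphi$ \emph{reduces depth $d$ to depth $d'$} if
depth $d'$ refutes $\varphi\wedge\alpha$ whenever depth $d$ refutes
$\sigma\wedge\alpha$, for every partial assignment $\alpha$ of the variables of
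$\sigma$.

\begin{theorem}\label{th:trade}
\begin{enumerate}
\item[(a)] For every integer $r\ge1$, every \cnf{} formula with $n$ variables and size
$L$ has an encoding of size $O((2n)^{r-1}L)$ that reduces depth $r(d'+1)-1$ to depth
$d'$, for all $d'\ge0$ at once.
\item[(b)] Fix $d>d'\ge0$. For every $N$ there is a $3$-\cnf{} formula of size at most
$N$ such that every encoding of it that reduces depth $d$ to depth $d'$ has size
$\Omega(N^{(d+1)/(d'+1)})$.
\end{enumerate}
The two bounds match when $d'+1$ divides $d+1$.
\end{theorem}

Bailleux \cite{B10} (see also \cite{B11}) reifies unit resolution with $O(n^2+nkm)$
clauses, for a formula with $m$ clauses of at most $k$ literals, and deduces a
simulation of the failed literal rule. Bessiere, Katsirelos, Narodytska and Walsh
\cite[Theorem~1]{BKNW} give a construction of linear size for $3$-\cnf{} formulae, and
simulate failed literal tests with one copy of it per literal. Gwynne and Kullmann
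\cite{GK} observe that this extends to every fixed depth in polynomial size.
Theorem~\ref{th:main}(a) is an explicit form of these ideas. The new results are
Theorem~\ref{th:main}(b) and Theorem~\ref{th:trade}.

The earlier lower bounds that we know are of three kinds. The exponential separations
between depths in \cite{GK} forbid auxiliary variables. The bounds of J\"arvisalo and
Korhonen \cite{JK} for failed literals concern running time and assume the strong
exponential time hypothesis. So do those of P\u{a}tra\c{s}cu and Williams \cite{PW}
for Horn formulae with a few long clauses added, which is also the shape of our hard
formulae. Finally, unit propagation is polynomially related to monotone circuits
\cite{BKNW,B11}. The near-optimal monotone bounds lose a power of $\log n$ for cliques
\cite{R,AB}, including triangles in circuits with cycles \cite{CO}, and a factor
$n^\varepsilon$ for orthogonal vectors \cite{CLSS}. Theorem~\ref{th:horn} below is a
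monotone lower bound that allows cycles and, in our application, loses only a constant
factor.

\section{Reified failed literal rules}\label{sec:upper}

\subsection{The construction}

We use one copy of $\sigma$ for each sequence $\tau$ of at most $d$ literals, which
lists the current assumptions. This copy has a variable $[\tau,l]$ for each literal
$l$, meaning that $l$ is derived under $\tau$. It also has a variable $s_\tau$, meaning
that $\tau$ is refuted. The empty sequence is written $\emptyset$, and the outputs are
$[l]=[\emptyset,l]$ and $s=s_\emptyset$.

The \emph{injection clauses} $l\to[\emptyset,l]$ read the partial assignment.

The \emph{deduction clauses} carry out unit propagation inside a copy. For each $\tau$
and each clause $(l_1\vee\dots\vee l_k)$ of $\sigma$, take new variables
$p_0,\dots,p_k$ and $q_1,\dots,q_{k+1}$. Add the unit clauses $(p_0)$ and $(q_{k+1})$
and, for $1\le i\le k$,
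\[
p_{i-1}\wedge[\tau,\overline{l_i}]\to p_i,\qquad
q_{i+1}\wedge[\tau,\overline{l_i}]\to q_i,\qquad
p_{i-1}\wedge q_{i+1}\to[\tau,l_i].
\]

The \emph{conflict clauses} are $[\tau,v]\wedge[\tau,\overline v]\to s_\tau$, for each
variable $v$ of $\sigma$.

The \emph{probing clauses} link the copies. For $|\tau|<d$ and all literals $l,l'$,
they are
\[
([\tau l,l]),\qquad [\tau,l']\to[\tau l,l'],\qquad s_{\tau l}\to[\tau,\overline l].
\]

For example, take formula \eqref{eq:example} and $d=2$. The copy $\overline a\,b$
derives $c$ and $\overline c$, so a probing clause fixes $[\overline a,\overline b]$.
The copy $\overline a$ then derives $c$ and $\overline c$, and another probing clause
fixes $[\emptyset,a]$.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $\psi$ consist of all these clauses. Any complete extension of $\alpha$, with all
new variables set to \texttt{true}, satisfies $\psi$. Hence unit propagation can only
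fix new variables, and only to \texttt{true}. Let $\gamma_\tau$ be the set of literals
$l$ for which it fixes $[\tau,l]$. The sets $\gamma_\tau$ form the smallest family such
that
\begin{enumerate}
\item[(i)] $\alpha\subseteq\gamma_\emptyset$, and each $\gamma_\tau$ is $0$-closed;
\item[(ii)] $\gamma_\tau\cup\{l\}\subseteq\gamma_{\tau l}$;
\item[(iii)] if $\gamma_{\tau l}$ is contradictory, then $\overline l\in\gamma_\tau$.
\end{enumerate}
Moreover, $s_\tau$ is fixed exactly when $\gamma_\tau$ is contradictory. In any family
satisfying (i)--(iii),
\begin{equation}\label{eq:lift}
\text{if $\gamma_{\tau l}$ is $j$-closed for every $l$, then $\gamma_\tau$ is
$(j+1)$-closed,}
\end{equation}
because $R_j(\gamma_\tau\cup\{l\})\subseteq\gamma_{\tau l}$. So $\gamma_\emptyset$ is
$d$-closed and contains $R_d(\alpha)$. Conversely, the family given by
$\beta_\emptyset=R_d(\alpha)$ and
$\beta_{\tau l}=R_{d-|\tau|-1}(\beta_\tau\cup\{l\})$ satisfies (i)--(iii). Therefore
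$\gamma_\emptyset=R_d(\alpha)$.

There are at most $2(2n)^d$ copies, and each contributes size $O(L+n)=O(L)$.
\end{proof}

\subsection{Trading size for depth}

One probe on the new formula can do the work of $r$ nested probes on $\sigma$. To
obtain this, we let a probe write the contents of a copy back into the original
variables.

\begin{proof}[Proof of Theorem~\ref{th:trade}(a)]
Let $\varphi$ contain $\sigma$, its counterpart of depth $r-1$ built above, and the
unit clause $(\overline{s_\emptyset})$. For each $\tau$ of length $r-1$ and each
literal $l$, add a variable $s_{\tau l}$ and the \emph{return clauses}
\[
(s_{\tau l}\vee l),\qquad s_\tau\to s_{\tau l},\qquad
\overline{s_\tau}\wedge[\tau,l]\to l,\qquad s_{\tau l}\to[\tau,\overline l].
\]
The size is $O((2n)^{r-1}L)$.

Given a model of $\sigma$, call a sequence true if all its literals are true. Set all
the variables belonging to the other sequences to \texttt{true}. For a true sequence
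$\tau$, set $s_\tau$ to \texttt{false} and give $[\tau,l]$ the value of $l$. In its
copy, let $p_i$ say that $l_1,\dots,l_i$ are all false, and $q_i$ that $l_i,\dots,l_k$
are all false. This satisfies every clause, so $\varphi$ is an encoding.

We prove by induction on $d'$ that, for any set $\alpha$ of literals over the variables
of $\sigma$, if $R^\sigma_{r(d'+1)-1}(\alpha)$ is contradictory then so is
$\beta=R^\varphi_{d'}(\alpha)$. The sets $\gamma_\tau=\{l:[\tau,l]\in\beta\}$, for
$|\tau|\le r-1$, satisfy (i)--(iii).

We claim that $\gamma_\tau$ is $rd'$-closed when $|\tau|=r-1$. For $d'=0$ this is (i).
Let $d'\ge1$, and suppose that $R^\sigma_{rd'-1}(\gamma_\tau\cup\{l\})$ is
contradictory. By the first three kinds of return clauses,
$R^\varphi_{d'-1}(\beta\cup\{\overline{s_{\tau l}}\})$ contains $\gamma_\tau\cup\{l\}$.
It therefore contains $R^\varphi_{d'-1}(\gamma_\tau\cup\{l\})$, which is contradictory
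by induction. So $s_{\tau l}\in\beta$, and the last return clause gives
$\overline l\in\gamma_\tau$. This proves the claim.

By \eqref{eq:lift}, $\gamma_\emptyset$ is $(rd'+r-1)$-closed. It contains $\alpha$, so
it is contradictory. Thus $\beta$ contains both $s_\emptyset$ and
$\overline{s_\emptyset}$.
\end{proof}

\section{A lower bound for unit resolution}\label{sec:horn}

Let $U$ be a finite set of variables, called \emph{points}. A \emph{Horn program} is a
set of rules $g_1\wedge\dots\wedge g_k\to g$ with $k\ge0$, together with an output
variable. The variable $g$ is the \emph{head} of the rule. Neither a head nor the
output may be a point, but the rules may form cycles. The program \emph{accepts}
$y\subseteq U$ if the rules derive the output from $y$. A \emph{transversal} of a
family of sets is a set that meets all its members.

\begin{theorem}\label{th:horn}
Let $c,Q\ge2$ be integers with
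\begin{equation}\label{eq:Q}
Q^{1/8}\ge10c^2\ln Q.
\end{equation}
Let $\X$ be a family of $M$ subsets of $U$, each of size $\ell$, where $M,|U|\le Q^c$
and $\ell\ge Q$. Let $D\ge Q$, and suppose that
\begin{enumerate}
\item[(A)] any $c$ distinct points lie together in at most $D$ members of $\X$;
\item[(B)] any two distinct members share at most $3\ell/Q$ points.
\end{enumerate}
If a Horn program accepts every transversal of $\X$ and rejects $U\setminus x$ for
every $x\in\X$, then its number of rules is at least
\[
\frac{1}{128c^2(40c^2)^c}\cdot\frac{M\ell}{D}.
\]
\end{theorem}

Bounds of order $M\ell/D$ under a condition like (A) are classical for computing the
$M$ disjunctions $\bigvee_{u\in x}u$ as separate outputs \cite{N,M}. Here only their
conjunction is computed. The proof is a form of the approximation method
\cite{R,A,AB}, in the bottleneck counting style of Haken \cite{H}. For fixed $c$, we
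show that each member of $\X$ needs $\Omega(\ell)$ heads and that each head serves
$O(D)$ members. Condition (B) is what keeps logarithms out of the second count.

We use Finner's inequality \cite{F} in the following form. Let each of the events
$E_1,\dots,E_k$ be determined by a specified subset of a finite collection of
independent random variables. If each variable lies in at most $\kappa$ of these
subsets, where $\kappa\ge1$, then
\begin{equation}\label{eq:finner}
\Pr[E_1\cap\dots\cap E_k]\le\prod_i\Pr[E_i]^{1/\kappa}.
\end{equation}

\subsection{Typical inputs}

Consider a program as in Theorem~\ref{th:horn}, with $m$ rules. We may assume that
$m\le M\ell\le Q^{2c}$. Note that \eqref{eq:Q} forces $Q\ge(10c^2)^8$.

If $g$ is the head of $k$ rules, give these rules distinct heads
$g^{(1)},\dots,g^{(k)}=g$, and add the rules $g^{(i)}\to g^{(i+1)}$. The accepted sets
do not change. There are now $m$ heads, each with at most two rules. We run the program
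in steps: at time $0$ only the points of $y$ are derived, and each step applies all
applicable rules. The run is complete at time $m$.

Choose $y\subseteq U$ at random, taking each point independently with probability $p$,
where
\[
p=\frac{2c\ln Q}{\ell}\le\frac12,\qquad w=\frac{\ell}{32c},\qquad\theta=Q^{-4c^2}.
\]
The probability that $y$ is not a transversal is at most $M\exp(-p\ell)\le Q^{-c}$.
On the other hand,
\begin{equation}\label{eq:miss}
\Pr[y\cap T=\emptyset]\ge\exp(-2pw)=Q^{-1/8}\qquad\text{whenever }|T|\le w.
\end{equation}

Start with the set $Y$ of all transversals. For any variable $g$, write $B(g,t)$ for
the set of $y\in Y$ from which $g$ is derived by time $t$. Suppose that for some head
$g$, some time $1\le t\le m$ and some set $Z$ of fewer than $c$ points, the set
\begin{equation}\label{eq:piece}
\{y\in B(g,t):y\cap Z=\emptyset\}
\end{equation}
is non-empty and has probability at most $\theta$. Then remove it from $Y$, and repeat
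for as long as possible. All probabilities refer to the original product distribution.

Each triple $(g,t,Z)$ causes at most one removal, and there are at most
$m^2|U|^c\le Q^{3c^2}$ triples. From now on, $Y$ and $B(g,t)$ denote the final sets. We
have
\begin{equation}\label{eq:Y}
\Pr[Y]\ge1-Q^{-c}-Q^{-c^2}\ge1-1/Q,
\end{equation}
and each set \eqref{eq:piece} is either empty or of probability greater than $\theta$.

A set $T$ of points \emph{covers} $(g,t)$ if every $y\in B(g,t)$ meets $T$. It then
also covers $(g,t')$ for all $t'\le t$. A member $x\in\X$ is \emph{narrow} at $(g,t)$ if
some subset of $x$ with fewer than $c$ points covers $(g,t)$. It is \emph{medium} at
$(g,t)$ if it is not narrow there, but some subset of $x$ with at most $w$ points
covers $(g,t)$. A head $g$ \emph{serves} $x$ if $x$ is medium at $(g,t)$ for some
$1\le t\le m$.

\subsection{Each head serves few members}

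\begin{lemma}\label{lem:few}
Each head serves at most $(40c^2)^cD$ members of $\X$.
\end{lemma}

\begin{proof}
Suppose that a head $g$ serves more. For $Z\subseteq U$, let $\mathcal F_Z$ be the
family of members that are served by $g$ and contain $Z$. We first pass to a spread
subfamily, as is usual in sunflower arguments \cite{ALWZ}. Start with $Z=\emptyset$.
While some point outside $Z$ lies in more than a fraction $1/(40c^2)$ of the members of
$\mathcal F_Z$, add it to $Z$. Throughout, $|\mathcal F_Z|>(40c^2)^{c-|Z|}D$. By (A),
the process stops with $|Z|<c$.

Put $K=|\mathcal F_Z|$, so that $K>D\ge Q$. Let $\deg(u)$ be the number of members of
$\mathcal F_Z$ containing $u$. Then
\begin{equation}\label{eq:spread}
\deg(u)\le K/(40c^2)\qquad\text{for all }u\notin Z.
\end{equation}

Let $t$ be the first time at which some member of $\mathcal F_Z$ is medium at $(g,t)$.
That member contains $Z$ and is not narrow, so $Z$ does not cover $(g,t)$. Each
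$x\in\mathcal F_Z$ is medium at time $t$ or later, so it has a subset $T_x$ of at most
$w$ points that covers $(g,t)$. The set \eqref{eq:piece} is non-empty, and therefore
\begin{equation}\label{eq:large}
\Pr[\,y\text{ meets }T_x\setminus Z\text{ for every }x\in\mathcal F_Z\,]>\theta.
\end{equation}

We now bound this probability from above. By (B),
\[
\sum_u\deg(u)^2=\sum_{x,x'\in\mathcal F_Z}|x\cap x'|
\le K\ell+\frac{3K^2\ell}{Q}\le\frac{4K^2\ell}{Q}.
\]
Let $H$ be the set of points outside $Z$ of degree greater than $KQ^{-1/4}$. Then
$|H|\le4\ell Q^{-1/2}$, and $p|H|\le8c\,Q^{-1/2}\ln Q\le Q^{-1/4}$. Hence
\[
\Pr[\,|y\cap H|\ge20c^2\,]\le(p|H|)^{20c^2}\le Q^{-5c^2}.
\]

Condition on any value of $y\cap H$ with fewer than $20c^2$ points. By
\eqref{eq:spread}, at least $K/2$ members $x\in\mathcal F_Z$ are disjoint from
$y\cap H$. For each of them, the event in \eqref{eq:large} requires $y$ to meet
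$T_x\setminus(Z\cup H)$. These requirements are independent of $y\cap H$. By
\eqref{eq:miss}, each has probability at most $1-Q^{-1/8}$. Each point is involved in
at most $\kappa=KQ^{-1/4}$ of them. By \eqref{eq:finner} and \eqref{eq:Q}, they hold
together with probability at most
\[
(1-Q^{-1/8})^{Q^{1/4}/2}\le\exp(-Q^{1/8}/2)\le Q^{-5c^2}.
\]
So the probability in \eqref{eq:large} is at most $2Q^{-5c^2}<\theta$, a contradiction.
\end{proof}

\subsection{Each member needs many heads}

\begin{lemma}\label{lem:many}
Each $x\in\X$ is served by at least $\ell/(128c^2)$ heads.
\end{lemma}

\begin{proof}
Suppose that fewer than $\ell/(128c^2)=w/(4c)$ heads serve $x$. Let $G$ be the set of
variables that are not derived from $U\setminus x$. It contains the output, and its
points are those of $x$. Every rule with head in $G$ has a premise in $G$. Choose one
such premise for each of these rules.

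For each $g\in G$, the member $x$ is narrow at $(g,0)$: the cover is $\{g\}$ if $g$ is a
point, and $\emptyset$ otherwise. Take the last time $t\le m$ at which $x$ is narrow at
$(g,t)$, and let $T_g\subseteq x$ be a cover of $(g,t)$ with fewer than $c$ points.
Thus $T_g$ is a cover at every time at which $x$ is narrow for $g$.

Consider the rules whose head lies in $G$ and serves $x$. Let $P\subseteq x$ be the
union of the sets $T_{g'}$ over their chosen premises $g'$. Each head has at most two
rules, so $|P|\le w/2$. Also $2c\le w/2$, because $\ell\ge128c^2$.

We show by induction on $t\le m$ that, for every $g\in G$, either $x$ is narrow at
$(g,t)$ or $P$ covers $(g,t)$. This holds for $t=0$, and it holds at all times if $g$
is not a head. Let $g\in G$ be a head such that $x$ is not narrow at $(g,t+1)$. Let
$g',g''$ be the chosen premises of its rules, with $g'=g''$ if there is only one rule.
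Then
\[
B(g,t+1)\subseteq B(g',t)\cup B(g'',t).
\]
By induction, $P\cup T_{g'}\cup T_{g''}$ covers $(g,t+1)$. This subset of $x$ has at
most $w$ points, so $g$ serves $x$. By the definition of $P$, it follows that
$T_{g'}\cup T_{g''}\subseteq P$. Hence $P$ covers $(g,t+1)$.

Apply this to the output at time $m$. Every $y\in Y$ is accepted, so a single set of at
most $w$ points meets every $y\in Y$. By \eqref{eq:miss}, $\Pr[Y]\le1-Q^{-1/8}$. This
contradicts \eqref{eq:Y}.
\end{proof}

Counting the pairs $(g,x)$ such that $g$ serves $x$ gives
$M\ell/(128c^2)\le m(40c^2)^cD$. This proves Theorem~\ref{th:horn}.

\section{Formulae that are hard to reify}

We need a family $\X$ with a large value of $M\ell/D$ whose transversals are
recognised at depth $d$ by a small formula. In this section, $d\ge1$ and $h\ge4$ are
integers, $c=2(d+1)h+1$, and $Q\ge2$ is a power of two satisfying \eqref{eq:Q}. Put
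\[
W=Q^{h-3},\qquad\ell=QW,\qquad D=c\,4^hQ.
\]

\subsection{The family of sets}

Let $F$ be the field with $Q$ elements. We regard $V=F^{dh}\times F^h$ as a vector
space over the field with \emph{two} elements. Linearity and independence refer to that
field. Vectors are written $\omega=(I,J)$, and $J\in F^h$ is identified with $(0,J)$.
For $j\in F$, let
\[
V_j=\{(a,ja,0,\dots,0):a\in F\}\subseteq F^h.
\]
These subspaces have $Q$ elements each, and any two of them meet only in $0$.

A \emph{position} is a pair $\pi=(j,i)\in F\times\{1,\dots,W\}$, and $j$ is its
\emph{column}. There are $\ell$ positions. For each position $\pi$ in column $j$, we
choose a linear map $\lambda_\pi:V\to F$ that vanishes on $V_j$. The points of $U$ are
the pairs $(\pi,a)$ with $a\in F$. For $\omega\in V$, let
\[
x_\omega=\{(\pi,\lambda_\pi(\omega)):\pi\text{ a position}\}.
\]
Each $x_\omega$ has $\ell$ points, and $|U|,|V|\le Q^c$.

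\begin{lemma}\label{lem:design}
The maps $\lambda_\pi$ can be chosen so that the sets $x_\omega$ are distinct and
satisfy (A) and (B).
\end{lemma}

\begin{proof}
Choose the maps independently and uniformly among those allowed.

The size of $x_\omega\cap x_{\omega'}$ is the number of maps that vanish on
$v=\omega+\omega'$. A vector $v\ne0$ lies in at most one $V_j$, whose column has $W$
positions. In the other columns, the maps vanish on $v$ independently with probability
$1/Q$, so on average at most $W$ of them do. By Chernoff's bound, the probability that
$2W$ or more of them do is at most $\exp(-W/3)$. So all pairwise intersections have size
at most $3W=3\ell/Q$, except with probability at most $Q^c\exp(-Q/3)<1/4$. This gives
(B). It also gives distinctness, since $3W<\ell$.

If (A) fails, then the maps of some $c$ distinct positions have a common kernel with
more than $D$ elements. Choose $v_1,\dots,v_{2h}$ in this kernel one after the other,
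with $v_k$ outside $V_j+\mathrm{span}(v_1,\dots,v_{k-1})$ for each column $j$ of these
positions. This is possible, because at most $cQ2^{k-1}<D$ vectors are excluded. The
chosen vectors are independent modulo each of these spaces $V_j$.

For fixed positions, and fixed vectors with this independence property, all $c$ maps
vanish on all $2h$ vectors with probability $Q^{-2hc}$. The number of choices is at most
$\ell^c|V|^{2h}\le Q^{hc+h(c-1)}$. So (A) fails with probability at most $Q^{-h}<1/4$.
\end{proof}

Fix such maps. Let $E=F^2\times\Gamma$ for a non-empty set $\Gamma\subseteq F^{h-2}$.
For each $j$, the set $E$ is a union of cosets of $V_j$. The family
\[
\X=\{x_{(I,J)}:I\in F^{dh},\ J\in E\}
\]
satisfies the hypotheses of Theorem~\ref{th:horn}, and
\begin{equation}\label{eq:ratio}
\frac{M\ell}{D}=\frac{Q^{dh}\,|E|\,W}{c\,4^h}.
\end{equation}

\subsection{The formula}

The formula $\sigma$ says that some member of $\X$ contains no true point. The $d$
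nested assumptions will choose $I$, and unit propagation will then handle all $J\in E$
together. The point $(\pi,a)$ is the variable $z^0_{\pi,a}$.

The \emph{selection clauses} choose the coordinates of $I$ in $d$ groups of $h$. For
$1\le i\le d$, they are
\[
\bigvee_{\eta\in F^h}\sel_{i,\eta},\qquad\qquad
\sel_{i,\eta}\to\dig_{(i-1)h+k,\,\eta_k}\quad(\eta\in F^h,\ 1\le k\le h).
\]

The \emph{shift clauses} remove the contribution of these coordinates one at a time.
Let $b^{(k)}\in V$ have $b\in F$ in coordinate $k$ and zero elsewhere. For
$1\le k\le dh$, all positions $\pi$ and all $a,b\in F$, they are
\[
\dig_{k,b}\wedge z^{k-1}_{\pi,a}\to z^k_{\pi,\,a+\lambda_\pi(b^{(k)})}.
\]

The \emph{block clauses} share work between different values of $J$. Let $j\in F$, and
let $S\subseteq E$ be a coset of $V_j$. Each map $\lambda_\pi$ of column $j$ has a
constant value $\lambda_\pi(S)$ on $S$. The clauses are
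\[
z^{dh}_{\pi,\lambda_\pi(S)}\to\blk_{j,S}\quad(\pi\text{ in column }j),\qquad\qquad
\blk_{j,S}\to\hit_J\quad(J\in S).
\]

The \emph{final clause} is $\bigvee_{J\in E}\overline{\hit_J}$.

To obtain a $3$-\cnf{} formula, replace each of the $d+1$ long clauses
$(l_1\vee\dots\vee l_k)$ by the usual chain
$(l_1\vee v_1)\wedge(\overline{v_1}\vee l_2\vee v_2)\wedge\dots\wedge
(\overline{v_{k-1}}\vee l_k)$ with new variables. Every model of the clause extends to
the chain, and unit propagation refutes the chain once all the $l_i$ are false.

\begin{lemma}\label{lem:formula}
Regard subsets of $U$ as sets of positive literals. If $y$ is a transversal of $\X$,
then depth $d$ refutes $\sigma\wedge y$. If $x\in\X$, then $\sigma\wedge(U\setminus x)$
is satisfiable.
\end{lemma}

\begin{proof}
Let $y$ be a transversal. We show, for $i=d,d-1,\dots,0$, that
\[
R_{d-i}\bigl(y\cup\{\sel_{1,\eta^1},\dots,\sel_{i,\eta^i}\}\bigr)
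\]
is contradictory for all $\eta^1,\dots,\eta^i\in F^h$.

For $i=d$, put $I=(\eta^1,\dots,\eta^d)$. Unit propagation fixes $\dig_{k,I_k}$ for all
$k$. For each $J\in E$, the set $y$ contains a point $(\pi,\lambda_\pi(I,J))$. The shift
clauses then fix $z^{dh}_{\pi,\lambda_\pi(0,J)}$, and the block clauses fix $\hit_J$. So
the final clause is falsified. For $i<d$, the induction hypothesis and the monotonicity
of $R_{d-i-1}$ put every literal $\overline{\sel_{i+1,\eta}}$ in the set. This falsifies
a selection clause. The case $i=0$ is the first assertion.

Now let $x=x_\omega$ with $\omega=(I,J)$. Let $\omega^k$ be $\omega$ with its first $k$
coordinates replaced by zero. Make true exactly those variables $\sel$ and $\dig$ that
agree with $I$. Make $z^k_{\pi,a}$ false exactly when $a=\lambda_\pi(\omega^k)$. Make
$\blk_{j,S}$ false exactly when $J\in S$, and $\hit_{J'}$ false exactly when $J'=J$.

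The shift clauses hold because $\omega^k=\omega^{k-1}+I_k^{(k)}$. The block clauses
hold because $\omega^{dh}=(0,J)$. The selection clauses and the final clause also hold,
and the true points are those of $U\setminus x$.
\end{proof}

We now count. There are $dQ^h$ variables $\sel$, $dhQ$ variables $\dig$ and
$(dh+1)Q^{h-1}$ variables $z$. There are $|E|\le Q^h$ variables of each of the kinds
$\blk$ and $\hit$, and at most $(d+1)Q^h$ chain variables. The total is at most
$4dhQ^h$.

The chains have size at most $3(d+1)Q^h$. The binary selection clauses have size
$2dhQ^h$, the shift clauses $3dhQ^h$, and the block clauses $2|E|(W+Q)$. So the size of
$\sigma$ is at most
\begin{equation}\label{eq:size}
7dhQ^h+4|E|W.
\end{equation}

\subsection{The size of a simulation}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Put $h=\max(4,\lceil3/\varepsilon\rceil)$ and $A=14dh2^h$. Suppose first that
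$n\ge(2d)^{C_0}$, where $C_0$ is a large constant depending only on $h$. Let $Q$ be the
largest power of two with $14dhQ^h\le n$, so that $Q^h>n/A$. Since $c\le5dh$, we have
$Q\ge2$ and \eqref{eq:Q} when $C_0$ is large enough.

Let $|E|$ be the largest multiple of $Q^2$ not exceeding $\min(Q^h,L/(8W))$. This
minimum is at least $Q^2$. By the counts above, $\sigma$ has at most $n$ variables, and by
\eqref{eq:size} it has size at most $L$. Moreover,
$Q^{2h-3}\ge(n/A)^{2-3/h}\ge L/A^2$, so
\[
|E|W\ge\tfrac12\min(Q^{2h-3},L/8)\ge L/(2A^2).
\]

Let $\chi$ be a $d$-detector for $\sigma$, of size $|\chi|$. Apply the construction of
Section~\ref{sec:upper} to $\chi$ with depth $0$. Among the injection clauses, keep only
those of positive literals in $U$. As output take $s_\emptyset$, or the copy of the
designated variable, according to the kind of signal. The result is a Horn program with
$O(|\chi|)$ rules that accepts $y\subseteq U$ exactly when $y$ raises the signal.

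By Lemma~\ref{lem:formula}, this program accepts all transversals of $\X$ and rejects all
the sets $U\setminus x$ with $x\in\X$. Theorem~\ref{th:horn} and \eqref{eq:ratio} give
\[
|\chi|=\Omega\!\left(\frac{n^dL}{A^{d+2}\,4^h\,c^3\,(40c^2)^c}\right),
\]
with an absolute implied constant. Since $h$ depends only on $\varepsilon$ and
$c\le5dh$, this is at least $n^dL/(2d)^{Cd}$ for a suitable $C=C(\varepsilon)$.

If $n<(2d)^{C_0}$, then $n^dL\le n^{d+2}\le(2d)^{3C_0d}$. For $C\ge3C_0$ the claimed
bound is at most $1$, and a single unit clause will do as $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trade}(b)]
Take $\sigma$ from Theorem~\ref{th:main}(b), with $n=L=N$ and $\varepsilon=1$. Let
$\varphi$ be an encoding of $\sigma$ that reduces depth $d$ to depth $d'$. By
Theorem~\ref{th:main}(a), $\varphi$ has a reified counterpart of depth $d'$ of size
$O(|\varphi|^{d'+1})$. Its variable $s$ is fixed whenever depth $d$ refutes
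$\sigma\wedge\alpha$. It is not fixed when $\sigma\wedge\alpha$ is satisfiable, because
$\varphi\wedge\alpha$ is then satisfiable too. So this counterpart is a $d$-detector for
$\sigma$, and $|\varphi|^{d'+1}=\Omega(N^{d+1})$.
\end{proof}

\section{Concluding remarks}

Up to polynomials, failed literal rules of fixed depth add nothing to the expressive
power of unit resolution. Theorem~\ref{th:main} identifies the polynomial: for formulae
of size $N$, each level of nesting costs a factor of order $N$ in the worst case,
whatever auxiliary variables are used.

The lower bound uses only assignments to the points, and depth $d$ is complete for
these. Indeed, the points occur only negatively in $\sigma$. By Lemma~\ref{lem:formula},
a partial assignment of the points is therefore inconsistent with $\sigma$ exactly when
its true points form a transversal. In the terms of Gwynne and Kullmann, reducing
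relative hardness from $d+1$ to $1$ can thus take a representation of size $N$ to size
$\Omega(N^{d+1})$. This confirms their expectation \cite{GKx} that the reduction is not
fixed-parameter tractable.

Three cases remain open. We have no matching lower bound for denser formulae, with
$L\ge n^{2-o(1)}$. When $d$ grows with $n$, the bounds of Theorem~\ref{th:main} differ by
a factor $(2d)^{O(d)}$. When $d'+1$ does not divide $d+1$, Theorem~\ref{th:trade} only
places the exponent between $(d+1)/(d'+1)$ and the next integer.

\end{document}
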